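# A SHORT PROOF OF EXACT INDUCTION HEAD IMPLEMENTATION ACROSS DIVERSE TRANSFORMER WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An induction head predicts the next token from what followed earlier occurrences of the current one. A recent theorem states that a two-layer transformer can implement this map even when most of its first attention layer is fixed in advance. The known proof builds an equality detector and then bounds the error of a sharpened softmax. In this work, we give a short proof that needs neither step. Our key observation is that, for query matrices outside finitely many hyperplanes, any single output column of the first layer determines the entire input. The second attention layer can then be a plain average. The proof uses only elementary linear algebra, works under weaker hypotheses, and gives zero error. The multi-head version follows immediately. We also give two variants with small feed-forward networks.

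## 1 INTRODUCTION

Induction heads (Elhage et al., 2021; Olsson et al., 2022) continue a sequence "$\ldots A\,B\ldots A$" with "$B$", and are a basic model of in-context learning. Constructions of them usually prescribe the attention pattern of the first layer.

The paper *Induction Head Implementation Across Diverse Transformer Weight Constructions*, cited below as [IH], shows that this is unnecessary. Its main result, Theorem 3.2, allows any full-rank positional encoding, any invertible value matrix, any key matrix that ignores position and is injective on the token space, and almost any query matrix. Every such first layer can be completed to an induction head.

The proof in [IH], the only one we know of, has four stages:

1. Generic scores distinguish unequal tokens (Corollary A.0.1).
2. The resulting attention weights are uniformly separated (Lemma A.3).
3. A feed-forward network turns this separation into an equality indicator (Theorem A.1).
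4. A second attention layer concentrates on the indicated positions, which is verified by estimates with three auxiliary tolerances (Theorem A.2).

We strengthen the first stage at almost no cost, by separating *differences* of tokens. This shows that

> Each output column of a generic first layer determines the whole input sequence.

The other three stages can then be replaced by one triangular linear system and one average.

**Contributions.** This work makes three contributions.

- We prove the main theorem of [IH] with no separation constant, equality detector, limit or error estimate. The whole proof is in Appendices A.1 and A.2 and relies on no outside result.
- The same proof gives exact equality, admits the zero token and hidden dimension $d_h=1$, and extends to a multi-head first layer.
- The theorem places no bound on feed-forward size, and our shortest proof uses that freedom. We show separately that linear width suffices for approximation, as in [IH], and that two hidden layers of polynomial width suffice for exactness.

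### RELATED WORKS

Chen et al. (2024) and Wang et al. (2024) construct induction heads from relative positional embeddings and study their training. Our setting is that of [IH], the closest earlier work. We take two ideas from it: discarding finitely many hyperplanes of query matrices, and reading the attention weights from the positional coordinates of the output.

Giving each context a unique code and then memorizing outputs with a feed-forward network is the *contextual mapping* method of Yun et al. (2020). Kajitsuka & Sato (2024) obtain such codes from one softmax head with specially chosen weights. Our memorization step is the triangular argument of Zhang et al. (2017), which we reproduce. Exact realization of feed-forward networks by designed softmax heads is studied by de Feo (2026).

Nikolaou et al. (2025) prove that decoder-only transformers are injective on prompts for almost all parameters. As they do, we exclude each collision by exhibiting one parameter choice that avoids it. Their theorem does not cover our setting, because position-blind key matrices already form a null set, and we may vary only the query matrix. Dong et al. (2025) and Liu et al. (2026) prove universality results for random attention weights, with freedom to choose value matrices or input embeddings. Both are prescribed here. Our addition to this line of work is the elementary injectivity argument of Theorem 3.1 and its use to bypass the second-layer analysis.

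## 2 PRELIMINARIES AND PROBLEM SETUP

**Notations.** We write $M_j$ for column $j$ of a matrix $M$, $e_j$ for the $j$-th standard basis vector, and $1_n$ for the all-ones vector. The vector $(a;b)$ is $a$ stacked above $b$. We set $[n]:=\{1,\dots,n\}$ and $\sigma(t):=\max(t,0)$.

**Dictionary.** Tokens belong to a finite set $\mathcal D\subset\mathbb R^d$, with difference set $\Delta:=\{a-b\mid a,b\in\mathcal D\}$. An input is a matrix $X=[x_1\ \cdots\ x_n]\in\mathcal D^n$. For a positional encoding $R\in\mathbb R^{n\times n}$, let

$$X_p:=\begin{bmatrix}X\\R\end{bmatrix},\qquad\text{with columns}\quad x_j^p=(x_j;Re_j).$$

**Self-Attention Mechanism.** A single head computes

$$\mathrm{SA}(Z):=W_VZ\,\mathrm{Softmax}\big((W_KZ)^\top W_QZ\big),$$

where Softmax normalizes each column. If $W_K=W_Q=0$, every output column is the mean of the columns of $W_VZ$. We call such a head *uniform*. A multi-head layer $\mathrm{MA}$ stacks the outputs of its heads vertically. As in the construction of [IH], the value matrix of the final head has $d$ rows.

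**Feed-Forward Network.** An $\mathrm{FFN}$ applies the same ReLU network to each column. It has one hidden layer unless stated otherwise.

**Induction Head.** Our target is the following map.

**Definition 2.1** (Induction Head). Let $D_n:=\{i<n\mid x_i=x_n\}$. Call $X\in\mathcal D^n$ *valid* if $D_n\neq\emptyset$, and in that case set

$$\mathrm{IND}(X):=\frac1{|D_n|}\sum_{i\in D_n}x_{i+1}.$$

## 3 METHOD

Sections 3.1 and 3.2 establish the main theorem. Sections 3.3 and 3.4 give extensions that its proof does not use.

### 3.1 ATTENTION RECORDS THE WHOLE INPUT

Let $\mathrm{SA}_1$ be a head with parameters $W_K,W_Q\in\mathbb R^{d_h\times(d+n)}$ and $W_V\in\mathbb R^{(d+n)\times(d+n)}$.

**Assumption 3.1** (First Layer). The matrices $R$ and $W_V$ are invertible, and $W_K=[K\quad 0_{d_h\times n}]$, where $K$ is one-to-one on $\Delta$.

Every $K$ of full column rank qualifies, so this covers all first layers allowed in [IH, Theorem 3.2]. Since $\Delta$ is finite, almost every $K$ with a single row also qualifies.

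**Theorem 3.1** (One Column Determines the Input). Under Assumption 3.1, there is a finite union of hyperplanes $\mathcal N\subset\mathbb R^{d_h\times(d+n)}$, depending only on $\mathcal D$, $R$ and $K$, with the following property. If $W_Q\notin\mathcal N$, then for all $X,X'\in\mathcal D^n$ and $j,j'\in[n]$,

$$\mathrm{SA}_1(X_p)_j=\mathrm{SA}_1(X'_p)_{j'}\quad\Longrightarrow\quad X=X'.$$

In particular, the excluded set $\mathcal N$ has Lebesgue measure zero.

*Proof Sketch.* There are three steps.

- **Step 1.** Discard the $W_Q$ for which two distinct token differences can produce the same score difference.
- **Step 2.** An output column reveals its attention weights. Their ratios give the score differences, and hence every $x_i-x_n$.
- **Step 3.** The column also reveals a weighted mean of the tokens, which fixes $x_n$. $\square$

The full proof is in Appendix A.1.

### 3.2 EXACT IMPLEMENTATION OF INDUCTION HEAD BY SINGLE-HEAD TRANSFORMERS

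We now state the main theorem.

**Theorem 3.2** (Two Layers Realize the Induction Head Exactly). Let Assumption 3.1 hold and let $W_Q\notin\mathcal N$. There exist $\mathrm{FFN}:\mathbb R^{(d+n)\times n}\to\mathbb R^{(d+n)\times n}$ and a single head $\mathrm{SA}_2$ such that

$$\mathrm{SA}_2\big(\mathrm{FFN}\circ\mathrm{SA}_1(X_p)+X_p\big)\,A_c=\mathrm{IND}(X)\tag{3.1}$$

for every valid $X$ and every $A_c\in\mathbb R^n$ with $1_n^\top A_c=1$.

**Remark 3.1** (Comparison with the Original Statement). Theorem 3.2 of [IH] asserts that the two sides of (3.1) differ by at most $\epsilon$ in $\|\cdot\|_\infty$. Its statement chooses the networks before $\epsilon$, while its proof chooses a scale parameter after $\epsilon$. Exact equality establishes the theorem under both orders of quantifiers.

**Proof Sketch.** Let $\bar x:=\frac1n\sum_i x_i$.

- **Layer 1: Shift.** Each column of $\mathrm{SA}_1(X_p)$ determines $X$, so the FFN can add $\mathrm{IND}(X)-\bar x$ to every token.
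- **Layer 2: Average.** A uniform head returns the mean of the shifted tokens, which is $\mathrm{IND}(X)$.

The full proof is in Appendix A.2.

**Remark 3.2** (Other Definitions of the Induction Head). The proof applies to any target function of $X$ with values in $\mathbb R^d$. It therefore covers the last-occurrence induction head of [IH, Appendix B].

### 3.3 EXACT IMPLEMENTATION OF INDUCTION HEAD BY MULTI-HEAD TRANSFORMERS

The next result is the exact form of [IH, Theorem 3.3], whose network has no skip connection.

**Theorem 3.3** (One Suitable Head Suffices). Suppose one head of $\mathrm{MA}$ satisfies the hypotheses of Theorem 3.2. There exist an FFN and a single head $\mathrm{SA}$ such that

$$\mathrm{SA}\circ\mathrm{FFN}\circ\mathrm{MA}(X_p)\,A_c=\mathrm{IND}(X)$$

for every valid $X$ and every $A_c$ with $1_n^\top A_c=1$.

The proof is in Appendix A.3.

### 3.4 IMPLEMENTATION WITH SMALL FEED-FORWARD NETWORKS

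Our proof of Theorem 3.2 uses up to $n|\mathcal D|^n$ hidden units, whereas the approximate construction of [IH] uses $O(n)$. Size is not part of either statement, but it can be controlled with little extra work.

**Theorem 3.4** (Size Bounds). Assume the hypotheses of Theorem 3.2.

1. Equality (3.1) can be achieved by an FFN with two hidden layers, of widths at most $3n^2|\mathcal D|^3$ and $2n^2|\mathcal D|^2$.
2. Given $A_c$ with $1_n^\top A_c=1$ and $\epsilon>0$, it can be achieved up to error $\epsilon$ on all valid inputs by an FFN with one hidden layer of width $3(n-1)$.

Part 2 is a streamlined version of the construction in [IH]. Both parts are proved in Appendix A.4.

## 4 CONCLUSION

We have proved the main theorem of [IH], with zero error, from an injectivity statement and finite interpolation.

**Key Insights.** Two observations shorten the argument.

- **Differences Suffice.** Softmax loses only a common shift of the scores, so the condition needed on $W_Q$ is linear.
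- **Averaging Is Exact.** Finite scores cannot put zero weight on a position, but they can put equal weight on all positions.

**Limitations.** As in [IH], the dictionary is finite, the length is fixed, attention is unmasked and arithmetic is exact. In our exact constructions the feed-forward network does the copying, so the second head does not show the usual induction attention pattern. That pattern appears in Theorem 3.4(2). We do not treat training or the latent-space theorem of [IH].

**Future Directions.** We do not know whether one hidden layer of polynomial width can give exact equality for all these first layers.

## REFERENCES

[IH] Anonymous. Induction head implementation across diverse transformer weight constructions. Manuscript.

Siyu Chen, Heejune Sheen, Tianhao Wang, and Zhuoran Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. *arXiv:2409.10559*, 2024.

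Filippo de Feo. Approximation theory for transformers. *arXiv:2612.28866*, 2026.

Yihe Dong, Lorenzo Noci, Mikhail Khodak, and Mufan Li. Is random attention sufficient for sequence modeling? Disentangling trainable components in the transformer. *arXiv:2506.01115*, 2025.

Nelson Elhage, Neel Nanda, Catherine Olsson, et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

Tokio Kajitsuka and Issei Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024. arXiv:2307.14023.

Jingwen Liu, Alexandr Andoni, and Daniel Hsu. Fixed universal transformers. *arXiv:2605.31423*, 2026.

Giorgos Nikolaou, Tommaso Mencattini, Donato Crisostomi, Andrea Santilli, Yannis Panagakis, and Emanuele Rodolà. Language models are injective and hence invertible. *arXiv:2510.15511*, 2025.

Catherine Olsson, Nelson Elhage, Neel Nanda, et al. In-context learning and induction heads. *arXiv:2209.11895*, 2022.

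Mingze Wang, Ruoxi Yu, Weinan E, and Lei Wu. How transformers get rich: Approximation and dynamics analysis. *arXiv:2410.11474*, 2024.

Chulhee Yun, Srinadh Bhojanapalli, Ankit Singh Rawat, Sashank J. Reddi, and Sanjiv Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

Chiyuan Zhang, Samy Bengio, Moritz Hardt, Benjamin Recht, and Oriol Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 PROOF OF THE RESULT IN SECTION 3.1

*Proof of Theorem 3.1.* **Step 1.** Let $\mathcal Z:=\{(x;Re_j)\mid x\in\mathcal D,\ j\in[n]\}$. The row vector $\ell:=[0_{1\times d}\quad 1_n^\top R^{-1}]$ satisfies $\ell z=1$ for every $z\in\mathcal Z$. For distinct $u,u'\in\Delta$ and any $z,z'\in\mathcal Z$, consider the equation

$$(Ku)^\top W_Qz=(Ku')^\top W_Qz'.\tag{A.1}$$

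It is linear in $W_Q$. At $W_Q=K(u-u')\ell$ its two sides differ by $\|K(u-u')\|_2^2\ne0$, so its solutions form a hyperplane. Let $\mathcal N$ be the union of these finitely many hyperplanes, and fix $W_Q\notin\mathcal N$.

**Step 2.** Let $s$ be column $j$ of the softmax matrix of $\mathrm{SA}_1$ on input $X_p$. Its entries are positive and sum to $1$. By the definition of attention,

$$\mathrm{SA}_1(X_p)_j=W_V\begin{bmatrix}Xs\\Rs\end{bmatrix},\qquad \log\frac{s_i}{s_n}=\big(K(x_i-x_n)\big)^\top W_Qx_j^p.\tag{A.2}$$

Define $s'$ in the same way from $X'$ and $j'$, and suppose the two output columns agree. Since $W_V$ and $R$ are invertible, $s=s'$ and $Xs=X's$. The log-ratios therefore agree, so (A.1) holds with

$$u=x_i-x_n,\qquad u'=x_i'-x_n',\qquad z=(X_p)_j,\qquad z'=(X'_p)_{j'}.$$

As $W_Q\notin\mathcal N$, this forces $x_i-x_n=x_i'-x_n'$ for every $i$.

**Step 3.** Thus $X-X'=c\,1_n^\top$ with $c=x_n-x_n'$. Multiplying by $s$ gives $c=(X-X')s=0$. Hence $X=X'$. $\square$

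### A.2 PROOF OF THE RESULT IN SECTION 3.2

**Lemma A.1** (Finite Interpolation; Zhang et al., 2017). Any vector values prescribed at distinct points $y_1,\dots,y_m$ are attained by a ReLU network with one hidden layer of width $m$.

*Proof.* Choose $w$ orthogonal to none of the differences $y_a-y_b$ with $a\neq b$. Reorder the points so that the numbers $t_a:=w^\top y_a$ increase, and take $t_0<t_1$. Set

$$f(y):=\sum_{b=1}^m c_b\,\sigma(w^\top y-t_{b-1}).$$

The matrix $[\sigma(t_a-t_{b-1})]_{a,b}$ is lower triangular with positive diagonal. So the vectors $c_b$ can be chosen to give any values $f(y_a)$. $\square$

*Proof of Theorem 3.2.* There are finitely many columns $\mathrm{SA}_1(X_p)_j$ with $X$ valid and $j\in[n]$. By Theorem 3.1, each determines $X$. Lemma A.1 therefore gives an FFN with

$$\mathrm{FFN}\big(\mathrm{SA}_1(X_p)\big)_j=\big(\mathrm{IND}(X)-\bar x;\ 0_n\big),\qquad \bar x=\frac1n\sum_{i=1}^n x_i,$$

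for all such $X$ and $j$. Let $\mathrm{SA}_2$ be the uniform head with value matrix $[I_d\quad 0_{d\times n}]$. Every column of $\mathrm{SA}_2(\mathrm{FFN}\circ\mathrm{SA}_1(X_p)+X_p)$ equals

$$\frac1n\sum_{i=1}^n\big(x_i+\mathrm{IND}(X)-\bar x\big)=\mathrm{IND}(X).$$

The entries of $A_c$ sum to $1$, so (3.1) follows. $\square$

This completes the proof of the main theorem.

### A.3 PROOF OF THE RESULT IN SECTION 3.3

*Proof of Theorem 3.3.* Each column of $\mathrm{MA}(X_p)$ contains a column of the suitable head, so it determines $X$. By Lemma A.1, an FFN maps it to $\mathrm{IND}(X)$. Take $\mathrm{SA}$ uniform with value matrix $I_d$. All output columns then equal $\mathrm{IND}(X)$, and so does their combination by $A_c$. $\square$

### A.4 PROOF OF THE RESULT IN SECTION 3.4

*Proof of Theorem 3.4.* By (A.2), the weight vector $s$ is a linear function of the column given to the FFN. Any fixed linear form $v$ in $s$ takes finitely many values over all inputs and columns. Rescale it so that its nonzero values have absolute value at least $1$. Then three hidden units compute

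$$\mathbb 1_{v=0}=\sigma(v+1)-2\sigma(v)+\sigma(v-1).\tag{A.3}$$

Let $h:=(0,\mathbb 1_{x_1=x_n},\dots,\mathbb 1_{x_{n-1}=x_n})^\top$ and $k:=1_n^\top h$. For valid $X$ we have $k\geq1$ and $\mathrm{IND}(X)=Xh/k$. Excluding the hyperplanes (A.1) with $u'=0$ ensures that $s_i=s_n$ exactly when $x_i=x_n$. So $3(n-1)$ hidden units compute $h$ from any column.

**Part 1.** Let $P$ be the set of numbers $\exp((Ku)^\top W_Qz)$ with $u\in\Delta$ and $z\in\mathcal Z$. Then $1\in P$ and $|P|\le n|\mathcal D|^3$. Since $W_Q\notin\mathcal N$, each $\rho\in P$ arises from a unique $u(\rho)\in\Delta$. By (A.2),

$$x_i-x_n=\sum_{\rho\in P}u(\rho)\,\mathbb 1_{s_i-\rho s_n=0}.$$

By (A.3), all $x_i-x_n$, as well as $h$ and $k$, are linear functions of one hidden layer of width at most $3n|P|$. The coefficients $h_i/k-1/n$ sum to zero, so

$$\mathrm{IND}(X)-\bar x=\sum_{i=1}^n\Big(\frac{h_i}k-\frac1n\Big)(x_i-x_n).$$

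The $i$-th summand depends only on $(h_i,k,x_i-x_n)$, which takes at most $2n|\mathcal D|^2$ values. Applying Lemma A.1 to each summand gives a second hidden layer of width at most $2n^2|\mathcal D|^2$. The uniform head of Appendix A.2 finishes the construction.

**Part 2.** For $t>0$, let the FFN output $(0_d;t^2Rh)$ in every column. After the skip connection, column $j$ is $(x_j;R(e_j+t^2h))$. Give $\mathrm{SA}_2$ the query matrix $[0\quad R^{-1}]$, the key matrix $t^{-1}[0\quad R^{-1}]$ and the value matrix $[I_d\quad 0]$. The score of key $i$ for query $j$ is

$$t^{-1}(e_i+t^2h)^\top(e_j+t^2h)=th_i+t^{-1}\mathbb 1_{i=j}+(th_j+t^3k).$$

Softmax ignores terms independent of $i$. The weights in column $j$ are thus proportional to $\exp\big(t(h_i-1)+t^{-1}\mathbb 1_{i=j}\big)$, which tends to $h_i$ as $t\to\infty$. Every output column therefore tends to $Xh/k=\mathrm{IND}(X)$, and so does their combination by $A_c$. There are finitely many valid inputs, so one sufficiently large $t$ gives error at most $\epsilon$ on all of them. $\square$
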